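# The Horizon of Syntactic Categories

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the generalization of syntactic categories from short sentences to long ones. In the model of Bailly, Leblond and Gábor (2023), a partition of the vocabulary factorises a distribution when the categories of the words suffice to predict their order. We ask up to which sentence length this property must be checked before it is guaranteed at every length. For a source with $d$ states and a partition into $k$ categories, we show that this length, the horizon, grows with $d$ as $d^{k+O(1)}$, whatever the size of the vocabulary. The upper bound rests on a trade-off between the length of a repeated string and the rank of the matrix needed to represent it. We also show that deciding factorization is coNP-complete, and that deciding whether $k$ categories suffice is $\Sigma_2^p$-complete. In contrast, if every sentence has positive probability, length $2d^2$ is enough, and there is a unique coarsest factorization, computable in polynomial time.

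## 1 Introduction

Syntactic categories are established on sentences of bounded length and then applied to sentences of any length. Two words that never conflict in short sentences may nevertheless call for different word orders in a longer construction. A distributional theory of categories should say when this can no longer happen.

Bailly et al. (2023) give the question a precise setting. They express the autonomy of syntax as a conditional independence, called factorization: once the categories are known, the identity of the words carries no information on their order. The condition bears on all lengths at once. We ask: **if a partition explains word order in all sentences up to length $n$, how large must $n$ be for it to explain word order in every sentence?**

An arbitrary distribution can change its behaviour at any length, so an assumption is needed. We consider finite-state sources, which include the hidden Markov models used for part-of-speech induction. Among sources with $d$ states, each is determined by its sentences of length at most $2d$, and one might expect a wrong partition to be exposed about as early.

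We show that the first error can come much later, and we determine how late, up to an additive constant in the exponent. Each category adds one to the exponent of $d$, and the vocabulary plays no role. The same analysis settles the complexity of checking a partition and of finding a smallest one.

### 1.1 Related work

Factorization was introduced by Bailly et al. (2023), following Bailly and Gábor (2020). Their identification result concerns minimal factorizations, which allow a single category sequence per length. To our knowledge, neither the horizon nor the complexity of factorization has been studied.

With one category, factorization means that word order is irrelevant. This is the commutativity problem, which takes polynomial time for weighted automata (see Clemente, 2025). Our two easy cases use the same reduction to swaps, together with the linear algebra of Schützenberger (1961) and Tzeng (1992).

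With several categories, one must compare sequences that have the same letter counts. For unweighted automata with $d$ states and $k$ letters, To (2010) describes these counts by linear sets with offsets $d^{3k+O(1)}k^{O(k)}$, and Kopczyński and To (2010) study the associated decision problems. Our lower bounds adapt constructions that are standard in that setting. Its upper bounds do not carry over: factorization is an equality between weights, and removing a cycle can turn an inequality into an equality.

For weighted automata with one counter, Mathew et al. (2023) obtain polynomial witnesses, and Ait El Manssour et al. (2025) compute all polynomial invariants. With several counters, Bostan et al. (2020) use holonomic series to obtain doubly exponential witnesses for a related inclusion problem. Proposition 1 below treats weights and $k$ counters together, with the optimal coefficient of $k$ in the exponent.

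One of our tools is a height theorem in the sense of Shirshov (1957). The bound of Belov and Kharitonov (2012) is quasi-polynomial and gives no control on ranks, so we prove the version we need. The proof borrows the exchange and periodicity arguments of that theory (Belov et al., 1997), the counting idea of Eisenbrand and Shmonin (2006), and an uncertainty inequality of Meshulam (1992). It is classical that periods of length at most $d$ suffice for $d\times d$ matrices (see Belov et al., 1997). Lemma 2 strengthens this to a bound on length times rank.

## 2 Factorization and Sentence Length

### 2.1 Factorization at a given length

Throughout, $p$ is a distribution on the nonempty sentences over a finite vocabulary $A$, and $f:A\to B$ assigns categories. Two sequences are *anagrams* if one is a reordering of the other.

| Notation | Meaning |
|---|---|
| $\langle\!\langle w\rangle\!\rangle$ | the bag of words of $w$ |
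| $f(w)=f(w_1)\dots f(w_n)$ | the pattern of $w$ |
| $q(t)=\sum_{f(w)=t}p(w)$ | the probability of the pattern $t$ |
| $P_t(x)=\sum_{f(w)=t}p(w)\,x_{w_1}\cdots x_{w_n}$ | a polynomial in commuting variables $(x_a)_{a\in A}$ |

Table 1: Notations

**Definition 1.** The mapping $f$ *factorises $p$ at length $n$* if there is a function $g$ such that
$$p(w)=g(\langle\!\langle w\rangle\!\rangle)\,q(f(w))\qquad\text{for all }w\in A^n.$$
It *factorises $p$* if it does so at every length.

This is the definition of Bailly et al. (2023), with all the terms that depend only on the bag collected in $g$. By their Lemma 1, it holds at a length $n$ of positive probability exactly when $f$ has maximal structural information for $p$ conditioned on that length.

**Example 1.** Take a corpus made of two sentences:

*in three days*
*two years ago*

Merging *in* with *ago* gives a factorization, because the other categories tell the two constructions apart. One can also merge *three* with *two*. If one further merges *days* with *years*, the two patterns become anagrams, and the partition wrongly predicts *ago two years*. Any two of the three merges are harmless. Since a refinement of a factorization is again one, this corpus has no coarsest factorization.

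### 2.2 Two conditions on a partition

**Lemma 1.** The mapping $f$ factorises $p$ at length $n$ if and only if both of the following hold.

- **(S)** Sentences of length $n$ with the same bag and the same pattern have the same probability.
- **(T)** For all anagrams $t,t'\in B^n$, the polynomial $\Delta_{t,t'}=q(t')P_t-q(t)P_{t'}$ is zero.

Condition (S) lets words of one category trade places. Condition (T) requires that reordering a pattern leave the distribution of the bag unchanged. All proofs are in the Appendix.

### 2.3 Finite-state sources

**Definition 2.** A distribution $p$ is a *source with $d$ states* if
$$p(w)=\alpha M(w)\beta,\qquad M(w)=M(w_1)\cdots M(w_n),$$
for real $d\times d$ matrices $M(a)$, a row vector $\alpha$ and a column vector $\beta$.

Probabilistic automata and hidden Markov models with stopping probabilities are of this form. Our upper bounds allow negative entries. Our lower bounds use only probabilistic automata.

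## 3 The Horizon

### 3.1 General sources

**Definition 3.** The *horizon* $\operatorname{hor}(d,k)$ is the least $n$ with the following property. For every vocabulary, every source $p$ with $d$ states and every $f$ with at most $k$ categories, factorization at all lengths up to $n$ implies factorization.

**Theorem 1.** There is an absolute constant $C$ such that, for $k\ge2$ and $d\ge k+4$,
$$\left\lfloor\frac{d-3}{k+1}\right\rfloor^{k+1}\ \le\ \operatorname{hor}(d,k)\ \le\ C\,k^5\,(4d)^{k+34}.$$
The upper bound holds for all $d,k\ge1$.

**Example 2.** The lower bound comes from $k+1$ words $a_1',a_1,\dots,a_k$, of which only $a_1$ and $a_1'$ share a category. For $r\ge1$, form the phrases
$$\gamma_0=a_1^{\,r},\qquad \gamma_i=a_ia_{i+1}^{\,r}\quad(1\le i<k),\qquad \gamma_k=a_k^{\,r+1}.$$
A sentence consists either of phrases of even index, or of phrases of odd index with $a_1'$ in place of $a_1$. As in Example 1, a conflict requires the two kinds of sentence to have anagram patterns. This forces each category to be $r$ times as frequent as the previous one.

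With $k=36$, the size of the tag set used by Bailly et al. (2023), and $r=2$, the source has at most 77 states. The partition is wrong, yet it is exact on all sentences of up to $2^{37}>10^{11}$ words.

### 3.2 Two cases with a short horizon

Example 2 allows several patterns per length while forbidding others. Both features are needed. Say that $f$ is *minimal at length $n$* if at most one pattern of that length has positive probability. Minimality at all lengths is the information-minimality of Bailly et al. (2023, Lemma 4).

**Theorem 2.** Let $p$ be a source with $d$ states.

1. If $f$ is minimal and factorises $p$ at all lengths up to $2d^2$, then it is a minimal factorization of $p$.
2. Suppose that $p(w)>0$ for every sentence $w$. Then factorization at all lengths up to $2d^2$ implies factorization. Moreover, the factorizations of $p$ are exactly the refinements of a single partition.

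For rational entries, minimal factorization can be decided in polynomial time, and the partition in part 2 can be computed in polynomial time.

## 4 Length and Rank

A violation of (T) can be written as a string of nonzero weight on which $k$ counters vanish. We therefore bound the length of the shortest such string in a general setting.

Let $\Sigma$ be an ordered alphabet of $s$ letters, $M:\Sigma^*\to\mathbb C^{d\times d}$ a morphism, and $\lambda$ a linear form on matrices. A string $w$ is *live* if $\lambda(M(w))\ne0$. Its *content* is its vector of letter counts. For a length $N\ge1$, set
$$D=d^2,\qquad E=4D^3,\qquad \Lambda=\lceil\log_2(D(N+1))\rceil .$$

**Proposition 1.** Let $\varphi:\Sigma^*\to\mathbb Z^k$, $k\ge1$, be a morphism sending each letter to $0$ or to a signed unit vector. If some live string has $\varphi(w)=0$, then one such string has length $O(s^2k^3d^{k+34})$, with an absolute constant.

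The proof writes a live string as a product of powers and lowers several exponents at once. Two costs arise. Keeping the counters at zero may take steps as long as the product of the periods. Finding a step that keeps the string live may take as many trials as the product of the ranks. Bounding the two separately would give an exponent $2k$. The next lemma bounds them jointly.

**Definition 4.** A *root* is a nonempty string $u$ of length at most $D$ that is not a power of a shorter string. A matrix $G$ is a *substitute* for $u$ if, for every $e\ge E$, the difference $G^e-M(u^e)$ is a linear combination of matrices $M(v)$, where $v$ ranges over anagrams of $u^e$ that are lexicographically greater than $u^e$.

The matrix $M(u)$ is always a substitute, but its rank may be large.

**Lemma 2.** Every root $u$ has a substitute $G$ with $|u|\cdot\operatorname{rank}G\le d$.

We also need the number of powers to be small. A *token* is a matrix together with a nonzero content. A sequence of tokens is live if $\lambda$ does not vanish on its product, and its content is the sum of the contents of its tokens.

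**Lemma 3.** Choose a substitute $G_u$ for each root $u$. Take as tokens the letters, and the powers $G_u^e$ with $e\ge E$, each with the content of $u^e$. For every live string of length $N$, there is a live sequence of at most $4000\,sD^{13}\Lambda^2$ tokens with the same content.

## 5 Finding the Categories

The first counterexample to a partition can be exponentially long. Lemma 3 shows that some counterexample always has a short description, which determines the complexity of the problem. Below, the input is a source with rational entries, promised to define a distribution.

**Theorem 3.**

1. Deciding whether a given $f$ factorises $p$ is coNP-complete.
2. Given $p$ and $k$, deciding whether $p$ has a factorization with at most $k$ categories is $\Sigma_2^p$-complete.
3. For each fixed number of categories, the first problem can be solved in randomised polynomial time with one-sided error.

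By Theorem 2, the first two problems take polynomial time for positive sources. The difficulty thus comes from the sentences of probability zero. These cannot be set aside in a model of grammaticality, since the grammar induced by a positive source accepts every sentence.

## 6 Conclusion

For finite-state sources, the autonomy of syntax with respect to a partition is settled at a finite sentence length. That length depends on the number of categories and the memory of the source, and not on the vocabulary. It is at most quadratic in the number of states when there is one pattern per length, and again when every sentence is possible. In general its exponent is $k+O(1)$, so maximal structural information on short sentences is a weak guarantee for long ones.

## 7 Limitations

For fixed $k$, we locate the exponent between $k+1$ and $k+34$ and do not determine it exactly. The bounds are worst-case and concern exact factorization. The sentences that reveal an error may be extremely improbable, and we make no claim about natural corpora. Context-free and neural sources are not covered.

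## Appendix – Proofs and complements

**Proof of Lemma 1.** Factorization clearly gives (S). It also gives
$$P_t=q(t)\sum_{f(w)=t}g(\langle\!\langle w\rangle\!\rangle)\,x_{w_1}\cdots x_{w_n}.$$
The sum is unchanged when $t$ is reordered, so (T) holds.

Conversely, let $w,w'$ be anagrams with patterns $t,t'$. Their bag has the same number $\nu\ge1$ of orderings with pattern $t$ as with pattern $t'$. By (S), its coefficients in $P_t$ and $P_{t'}$ are $\nu p(w)$ and $\nu p(w')$. So (T) gives $p(w)q(t')=p(w')q(t)$. If some ordering $w'$ of the bag has $q(f(w'))>0$, set $g=p(w')/q(f(w'))$. Otherwise $p$ vanishes on the bag, and we set $g=0$. □

**Spanning sets.** Suppose that each letter acts linearly on a space of dimension $n$. The span of the images of a vector under all strings has a basis given by strings of length less than $n$, because the spans for successive length bounds increase strictly until they become constant. For rational data, this basis is computable in polynomial time (Tzeng, 1992). We call this the *spanning argument*.

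**Lemma 4.** For a source with $d$ states, if (S) holds up to length $2d^2$, then it holds at every length. For rational entries, this can be checked in polynomial time.

*Proof.* Sentences with the same bag and pattern are linked by swaps of two words of one category. So (S) says that
$$\alpha M(y)\big[M(a)M(v)M(a')-M(a')M(v)M(a)\big]M(z)\beta=0$$
whenever $f(a)=f(a')$. This is linear in each of $\alpha M(y)$, $M(v)$ and $M(z)\beta$. By the spanning argument it suffices to test basis strings with $|y|,|z|<d$ and $|v|<d^2$. The total length is at most $d^2+2d-1\le2d^2$. □

### Substitutes of small rank

**Proof of Lemma 2.** Let $L=|u|$ and $U=M(u)$. Let $\Pi$ be the projection onto the image of $U^d$ along its kernel. The algebra $\mathcal E=\Pi\,\mathbb C^{d\times d}\,\Pi$ has identity $\Pi$. The element $V=U\Pi$ is invertible in $\mathcal E$, and $V^a=U^a$ for $a\ge d$.

For $0\le i<L$, write $u=y_iz_i$ with $|y_i|=i$. The rotations $z_iy_i$ are distinct, since $u$ is not a proper power. For $a\in\mathbb Z$, define
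$$X_{ij}(a)=V^aM(y_iz_j)V^{-a-1}\in\mathcal E,$$
so that $X_{ii}(a)=\Pi$. A *path* is a product
$$X_{i_0i_1}(a_1)X_{i_1i_2}(a_2)\cdots X_{i_{n-1}i_n}(a_n).$$
It is a *loop at $i$* if $i_0=i_n=i$. It is *rising* if $z_{i_1}y_{i_1}$ is lexicographically greater than $z_{i_0}y_{i_0}$. Let $J_i$ be the span of the rising loops at $i$. Both $J_i$ and $\Pi+J_i$ are closed under products and under conjugation by $V$.

*Step 1: for $e\ge E$, every element of $J_iV^e$ is a combination of matrices of greater anagrams of $u^e$.*

Record a rising path from $i$ to $j$ in the $j$-th summand of $\mathcal E^L$. Let $F_n$ be the span of those with at most $n$ steps. Appending a step is a linear map, so the sequence $F_n$ is constant as soon as two consecutive terms agree. Since $\dim\mathcal E^L\le D^2$, loops with $n\le D^2$ steps span $J_i$.

Conjugation by $V$ is an invertible linear map on a space of dimension at most $D$. By Cayley–Hamilton, the span of $X_{ij}(a)$ over any $D$ consecutive values of $a$ contains all the $X_{ij}(a)$. We may therefore assume $2tD\le a_t<(2t+1)D$ for each $t$.

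The product of such a loop with $V^e$ is then $M(v)$, where
$$v=u^{a_1}\,y_{i_0}z_{i_1}\,u^{a_2-a_1-1}\,y_{i_1}z_{i_2}\cdots y_{i_{n-1}}z_{i_n}\,u^{e-a_n-1},$$
because all the displayed exponents are at least $D$. Since $i_n=i_0$, the string $v$ is an anagram of $u^e$. After the prefix $u^{a_1}y_{i_0}$, it continues with $z_{i_1}y_{i_1}$, whereas $u^e$ continues with $z_{i_0}y_{i_0}$. So $v$ is greater.

*Step 2: elements of least rank.*

Let $\rho_i$ be the least rank in $\Pi+J_i$. If $g\in\Pi+J_i$ and $Q$ is a polynomial with $Q(1)=1$, then $Q(g)$, evaluated in $\mathcal E$, lies in $\Pi+J_i$. The projection onto the generalized eigenspace of $g$ for the eigenvalue $1$ has this form, and its rank is at most that of $g$. Hence $\rho_i$ is attained by an idempotent $g_i$.

For $Y\in J_i$ and $\zeta\in\mathbb C$, the element $g_i(\Pi-\zeta Y)g_i$ belongs to $\Pi+J_i$, so its rank cannot fall below $\rho_i$. Thus $g_iYg_i$ has no nonzero eigenvalue, and
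$$\operatorname{tr}(g_iY)=0\qquad(Y\in J_i).\tag{1}$$

*Step 3: $\sum_i\rho_i\le d$.*

Let $H$ act on the external direct sum $\bigoplus_i\operatorname{im}g_i$, with blocks
$$H_{ij}=g_iX_{ij}(0)g_j=\big(g_iM(y_i)\big)\big(M(z_j)V^{-1}g_j\big).$$
It factors through $\mathbb C^d$, so its rank is at most $d$. Its diagonal blocks are identities.

For $n\ge1$, the trace of $(H-I)^n$ is therefore a sum over closed walks $i_0,\dots,i_n=i_0$ whose consecutive indices differ. By cyclicity of the trace, we may start each walk at its least rotation, which makes the first step rising. The corresponding term is $\operatorname{tr}(g_{i_0}Y)$, with
$$Y=X_{i_0i_1}(0)\,g_{i_1}\cdots g_{i_{n-1}}\,X_{i_{n-1}i_0}(0).$$
Each $g_j$ is a combination of loops at $j$, so $Y\in J_{i_0}$, and the term vanishes by (1). All powers of $H-I$ have trace zero. Hence $H-I$ is nilpotent and $H$ is invertible, which gives $\sum_i\rho_i\le d$.

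Choose $i$ with $\rho_i\le d/L$ and put $G=g_iV$. Its rank is $\rho_i$, and
$$G^e=g_i\,(Vg_iV^{-1})\cdots(V^{e-1}g_iV^{1-e})\,V^e\in V^e+J_iV^e.$$
By Step 1, $G$ is a substitute for $u$. □

### Products with few tokens

**Lemma 5.** Let $Z_1,\dots,Z_n$ be $d\times d$ matrices, and let $\Phi$ be a multilinear form with $\Phi(Z_1,\dots,Z_n)\ne0$. Call a permutation $\sigma$ *good* if $\Phi(Z_{\sigma(1)},\dots,Z_{\sigma(n)})\ne0$.

1. If $n=D+1$, some permutation other than the identity is good.
2. At least $n!/D^n$ permutations are good.

*Proof.* 1. The signed sum over all permutations is an alternating form in $D+1$ vectors of a space of dimension $D$, so it is zero.

2. Consider the $n!\times n!$ matrix with entry $\Phi(Z_{\sigma\tau(1)},\dots,Z_{\sigma\tau(n)})$ at $(\sigma,\tau)$. Row $\sigma$ is the image of $Z_{\sigma(1)}\otimes\dots\otimes Z_{\sigma(n)}$ under a fixed linear map, so the rank is at most $D^n$. No column is zero. Hence the supports of at most $D^n$ rows, chosen as a basis, cover all $n!$ columns. Each row has as many nonzero entries as there are good permutations. □

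The *bag* of a token sequence records how often each token occurs in it.

**Lemma 6.** Take a finite set of tokens, and a total order $\prec$ on their bags that is preserved by adding a common bag. Fix a content of total size at most $N$ for which a live sequence exists. Then the least bag of a live sequence with this content has at most $12sD^3\Lambda$ distinct tokens.

*Proof.* Call a live sequence with this least bag *optimal*, and put $j=s\Lambda$.

*Bags of segments.* Among contiguous segments of optimal sequences, at most $D$ distinct bags have a given content. Otherwise, take $D+1$ such segments with increasing bags. The matrix of one of them is a combination of the matrices of earlier ones. Replacing it by a suitable earlier one keeps its sequence live and lowers the bag, which is impossible. So segments have at most $D(N+1)^s\le2^j$ distinct bags in all.

*Gathering.* Let $m$ be the number of distinct tokens. Among all decompositions $y_0t_1y_1\cdots t_my_m$ of optimal sequences, with $t_1,\dots,t_m$ distinct tokens, take one that maximizes $(|y_1|,\dots,|y_m|)$ lexicographically. Lengths here count tokens.

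Suppose that $D+1$ of $y_1,\dots,y_m$ have length at least $D$. Select their prefixes of lengths $0,1,\dots,D$, from left to right, and permute these by Lemma 5.1. The leftmost prefix that moves is replaced by a longer one, contradicting maximality. So all but at most $D$ of the *units* $t_iy_i$ are *short*, meaning that they have at most $D$ tokens.

*Counting.* Put $n=6jD^2$. If $m>12jD^3$, then $m>D+(D+1)(n-1)$, so there are $n$ consecutive short units. By Lemma 5.2, at least $n!/D^n>(n/3D)^n$ permutations of them give optimal sequences.

Cut each such permutation into $n/j$ groups of $j$ units. A group has one of at most $2^j$ bags, and that bag has at most $jD$ elements. Given the bag, the group is determined by its $j$ leading tokens, in at most $(jD)^j$ ways. So there are at most $(2jD)^n=(n/3D)^n$ such permutations, a contradiction. □

**Proof of Lemma 3.** Let $h$ be the least number of tokens in a live sequence with the given content. Only finitely many tokens can occur. Order their bags by size, then lexicographically. Lemma 6 gives a live sequence of $h$ tokens that uses at most $12sD^3\Lambda$ roots.

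*Step 1: few long powers.* Keep the letters and roots in place. Among live choices of exponents $\ge E$ with the same total content, take the lexicographically largest. Call a power *long* if its exponent is at least $E+D$.

Each root has at most $D$ long powers. Otherwise we could split off $G_u^0,\dots,G_u^D$ from $D+1$ of them, from left to right, and Lemma 5.1 would give a larger exponent vector.

Replace each long power by a new letter of its own, carrying its matrix. The enlarged alphabet has $s'\le13sD^4\Lambda$ letters, and we extend the order to it. Expand each remaining power as a combination of strings of the same content, and keep a live term. This gives a live string $w'$ in which each new letter occurs once. Its length is at most $N$, and at most $hD(E+D)\le5D^4h$. Until the last paragraph, contents refer to the enlarged alphabet.

*Step 2: few distinct blocks.* Cut $w'$ into blocks of length $\ell=10D^5$. Absorb the leftover suffix, of length less than $\ell$, into $\lambda$. Take all strings of length $\ell$ as tokens. Of two bags, declare smaller the one with more copies of the lexicographically greatest block on which they differ. This order is preserved by addition, and it has the following property.

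$(\ast)$ If some blocks are replaced, and one of the new blocks is greater than all the removed ones, then the bag decreases.

Take an optimal sequence. By Lemma 6, it has at most $12s'D^3\Lambda$ distinct blocks. Call a block *frequent* if it occurs more than $D$ times. A frequent block contains no new letter.

*Step 3: frequent blocks are periodic.* In a frequent block $X$, consider the $D+1$ segments of length $\ell-D$, at offsets $0,\dots,D$. Suppose they are distinct. Take $D+1$ copies of $X$, select one of these segments in each copy, and permute the segments by Lemma 5.1. Some copy receives a greater segment, which contradicts optimality by $(\ast)$.

So the segments at two offsets $i<j$ coincide. The part of $X$ that they cover has period $j-i\le D$. It follows that $X=x'u^ex''$, where $u$ is a root, $|x'|+|x''|<D$ and $e\ge(\ell-D)/D\ge E$.

*Step 4: substitution.* In every occurrence of a frequent block, replace $M(u^e)$ by $G_u^e$, and expand by Definition 4. In each additional term, some blocks are replaced by greater anagrams. The greatest new block exceeds all the removed ones, so $\lambda$ vanishes on that term, by $(\ast)$ and optimality. The product therefore stays live.

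Now read the new letters as long powers again. There are at most $5D^4h/\ell=h/2D$ block occurrences, and each frequent one has become at most $D$ tokens. The other occurrences number at most $12s'D^4\Lambda$. We spell them and the suffix letter by letter. The resulting sequence is live and has the original content, so
$$h\le h/2+10D^5\,(156\,sD^8\Lambda^2+1).$$
This gives $h\le4000\,sD^{13}\Lambda^2$. □

### Short witnesses

**Proof of Proposition 1.** Let $N$ be the least length of a live string with $\varphi=0$. We may assume $N\ge1$. Apply Lemma 3 with the substitutes of Lemma 2, and let $h$ be the number of tokens obtained.

Write the powers as $G_i^{E+y_i}$, with roots $u_i$, ranks $r_i$ and $y_i\ge0$. The sequence is live, so $r_i\ge1$ and $|u_i|\le r_i|u_i|\le d$. Put $v_i=\varphi(u_i)$, whose Euclidean norm is at most $|u_i|$, and put $b=\sum_iy_iv_i$. Since $\varphi$ vanishes on the total content,
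$$\|b\|\le hEd,\qquad N\le hEd+\sum_iy_i|u_i|.$$

We use the standard decomposition of the polyhedron $\{\eta\ge0:\sum_i\eta_iv_i=b\}$ (Schrijver, 1986, Chapters 7–8). It gives
$$y=y^0+\sum_j\tau_jz^j,\qquad\tau_j\ge0,$$
where $y^0$ is a convex combination of vertices, and the $z^j$ generate at most $h$ extreme rays of the cone $\{z\ge0:\sum_iz_iv_i=0\}$.

*Vertices.* The support $J$ of a vertex $\eta$ indexes independent vectors, so $|J|\le k$. Cramer's rule and Hadamard's inequality give $\eta_i\le\|b\|\prod_{j\in J\setminus i}|u_j|$. Hence $\sum_iy_i^0|u_i|\le khEd^{k+1}$.

*Rays.* The support $J$ of an extreme ray is a minimal dependent set, so $|J|\le k+1$. Taking minors, we choose its generator $z$ integral, with $z_i\le\prod_{j\in J\setminus i}|u_j|$. We claim that its coefficient $\tau$ is less than $R=\prod_{i\in J}r_i$.

Suppose that $\tau\ge R$. Then $y-tz\ge0$ for $t=0,\dots,R$. Let $F(t)$ be the value of $\lambda$ on the product with exponents $E+y_i-tz_i$. It is a fixed linear function of $T^{R-t}T_0$, where
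$$T=\bigotimes_{i\in J}G_i^{z_i},\qquad T_0=\bigotimes_{i\in J}G_i^{E+y_i-Rz_i}.$$
The image of $T_0$ lies in $\bigotimes_{i\in J}\operatorname{im}G_i$, which is $T$-invariant and has dimension $R$. By Cayley–Hamilton, $F(0)$ is a combination of $F(1),\dots,F(R)$. So $F(t)\ne0$ for some $t\ge1$. Expanding the powers into strings yields a live string with $\varphi=0$ and length less than $N$. This contradiction proves the claim.

Each ray thus contributes
$$\tau\sum_iz_i|u_i|\le(k+1)\prod_{i\in J}r_i|u_i|\le(k+1)\,d^{k+1}.$$
Adding up,
$$N\le2(k+1)hEd^{k+1}\le Q\Lambda^2,\qquad Q=32000\,(k+1)\,s\,d^{k+33}.$$
Since $\Lambda\le1+\log_2(Q(N+1))$, this implies $N=O(Q\log^2Q)$. Finally, $\log^2Q=O(sk^2d)$. □

### Bounds on the horizon

For the lower bounds, we turn a finite automaton into a source as follows. Remove its useless states. At each remaining state, choose uniformly among the outgoing transitions and, if the state is final, stopping. The process stops almost surely, and its support is the language of the automaton.

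**Lemma 7.** Suppose that the support of $p$ at length $n$ is $L\cup L'$. Suppose also that $f$ is injective on the words occurring in $L$, and on those occurring in $L'$.

1. If no pattern of $L$ is an anagram of a pattern of $L'$, then $f$ factorises $p$ at length $n$.
2. Suppose that $t\in f(L)\setminus f(L')$ is an anagram of $f(w')$, where $w'\in L'$ contains a word absent from $L$. Then $f$ does not factorise $p$ at length $n$.

*Proof.* 1. Let $w$ have an anagram in the support, say in $L$. Any sentence of the support with pattern $f(w)$ lies in $L$, so it equals $w$ by injectivity. Thus $p(w)=q(f(w))$. Take $g=1$ on the bags of positive probability and $g=0$ elsewhere.

2. Reorder $w'$ to have pattern $t$. Factorization would give this sentence positive probability, but it belongs to neither $L$ nor $L'$. □

**Proof of Theorem 1.** *Upper bound.* By Lemmas 1 and 4, we may assume that (T) fails at some length. Choose a real point $x$ at which the corresponding polynomial is nonzero. For $b\in B$, put
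$$K(b)=\Big(\sum_{f(a)=b}x_aM(a)\Big)\oplus\Big(\sum_{f(a)=b}M(a)\Big),\qquad Z=\begin{pmatrix}0&\beta\alpha\\-\beta\alpha&0\end{pmatrix}.$$
Extending $K$ multiplicatively, we have
$$\Delta_{t,t'}(x)=(\alpha,\alpha)\,K(t)\,Z\,K(t')\begin{pmatrix}\beta\\\beta\end{pmatrix}.$$

Let $\Sigma=B\cup\bar B\cup\{\#\}$, where $\bar B$ is a copy of $B$. Define $4d\times4d$ matrices by
$$b\mapsto\begin{pmatrix}K(b)&0\\0&0\end{pmatrix},\qquad \#\mapsto\begin{pmatrix}0&Z\\0&0\end{pmatrix},\qquad \bar b\mapsto\begin{pmatrix}0&0\\0&K(b)\end{pmatrix}.\tag{2}$$
Let $\lambda$ multiply the upper right block by the two outer vectors above. The live strings are exactly the $t\#\bar{t'}$ with $\Delta_{t,t'}(x)\ne0$.

Let $\varphi(b)=-\varphi(\bar b)$ be the unit vector of the category $b$, and let $\varphi(\#)=0$. Then $\varphi(t\#\bar{t'})=0$ means that $t$ and $t'$ are anagrams. Proposition 1, with $s\le2k+1$ and dimension $4d$, gives a failure of (T) at length $O(k^5(4d)^{k+34})$.

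*Lower bound.* Take Example 2 with $r=\lfloor(d-3)/(k+1)\rfloor$. Let $L$ and $L'$ be the sets of nonempty sentences of the even and odd kind. An automaton for $L\cup L'$ needs an initial state, one final state for each kind, and at most $r$ internal states per phrase. This is at most $3+(k+1)r\le d$ states.

Take a sentence of each kind, and let $e_i$ count the uses of $\gamma_i$. Their patterns are anagrams exactly when
$$e_i=re_{i-1}\quad(1\le i<k),\qquad (r+1)e_k=re_{k-1}.$$
Then $(r+1)e_k=r^ke_0$, so $e_0$ is a positive multiple of $r+1$. The word $a_k$ thus occurs $r^ke_0>r^{k+1}$ times in each sentence. By Lemma 7.1, $f$ factorises $p$ at all lengths up to $r^{k+1}$.

The choice $e_0=r+1$ does give a solution. Arrange the even sentence so that it ends with $\gamma_0$. No pattern of $L'$ ends with the category of $a_1$, and the odd sentence contains $a_1'$. By Lemma 7.2, $f$ does not factorise $p$. □

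**Proof of Theorem 2.** 1. Minimality fails exactly when $p(yaz)\,p(y'a'z')\ne0$ for some $|y|=|y'|$, $|z|=|z'|$ and $f(a)\ne f(a')$. This product is bilinear in $\alpha M(y)\otimes\alpha M(y')$ and $M(z)\beta\otimes M(z')\beta$. The spanning argument over the alphabet $A\times A$ detects a failure in polynomial time, and at a length below $2d^2$.

If $f$ is minimal and $t\ne t'$ have the same length, then one of them, say $t$, has $q(t)=0$ and hence $P_t=0$. So (T) holds, and Lemma 4 deals with (S).

2. A *template* is a nonempty sequence $v$ over $A\cup\{\square\}$. Write $v[a]$ for the result of filling every $\square$ with $a$. Define $a\equiv a'$ if, for every template $v$, the ratio $p(v[a])/p(v[a'])$ is unchanged when $v$ is reordered. This is an equivalence relation.

It suffices to consider adjacent swaps. So $a\equiv a'$ means that
$$p((ybcz)[a])\;p((ycbz)[a'])=p((ycbz)[a])\;p((ybcz)[a'])$$
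for all symbols $b,c$ and all sequences $y,z$. Both sides are bilinear in $\alpha M(y[a])\otimes\alpha M(y[a'])$ and $M(z[a])\beta\otimes M(z[a'])\beta$. By the spanning argument, $\equiv$ is computable in polynomial time and is determined by templates of length at most $2d^2$.

Suppose that $f$ factorises $p$ up to that length and that $f(a)=f(a')$. On these templates the ratio equals $g(\langle\!\langle v[a]\rangle\!\rangle)/g(\langle\!\langle v[a']\rangle\!\rangle)$, so $a\equiv a'$.

Conversely, suppose that $f$ refines $\equiv$, and let $f(w)=f(w')$. Changing one word at a time gives $p(w')/p(w)=p(\sigma w')/p(\sigma w)$ for every reordering $\sigma$. Summing over $w'$ shows that $q(f(w))/p(w)$ depends only on the bag of $w$. So $f$ factorises $p$. □

### Complexity

**Proof of Theorem 3.** Let $n$ be the upper bound of Theorem 1, rounded up. Its logarithm is polynomial in the input size.

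*Membership.* Lemma 4 decides (S). Suppose that (T) fails. By the proof of Theorem 1, it fails at a length at most $n$. The corresponding polynomial has degree at most $n$, so it is nonzero at some $x\in\{0,\dots,n\}^A$.

Apply Lemma 3 to the matrices (2), taking for each root its own matrix as substitute. This gives a live string with $\varphi=0$, written with polynomially many letters and powers. The roots have polynomial length and the exponents have polynomially many bits. After clearing denominators in the matrices and in $\lambda$, the value of this string is a nonzero integer with at most exponentially many bits. Some prime with polynomially many bits therefore does not divide it.

The certificate consists of $x$, the compressed string and this modulus. The verifier checks $\varphi=0$ and evaluates the string by modular repeated squaring. So the first problem is in coNP. Guessing $f$ puts the second in $\Sigma_2^p$.

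*Hardness.* Let $\psi$ be a conjunction of clauses $C_1,\dots,C_r$ in the variables $\xi_1,\dots,\xi_m,\eta_1,\dots,\eta_l$. Deciding whether $\exists\xi\,\forall\eta\,\neg\psi$ holds is $\Sigma_2^p$-complete (Stockmeyer, 1976), and it is coNP-complete when $m=0$.

The vocabulary consists of $T_i,S_i,F_i$ for $i\le m$, the clause names, and three words $c,c',o$. Order it so that each triple $T_i<S_i<F_i$ is consecutive, as is $c<c'$. Call the pairs $(T_i,S_i)$, $(S_i,F_i)$ and $(c,c')$ *special*. Write $[\theta]$ for the set of clauses containing the literal $\theta$. The support of $p$ is the union of three languages:
$$L_0=\{ab:\ a<b,\ (a,b)\text{ not special}\},\qquad L=\{c\,o\,o\,S_1\cdots S_m\,C_1\cdots C_r\},$$
$$L'=o\,o\ \prod_{i\le m}\big(T_i[\xi_i]^*\cup F_i[\neg\xi_i]^*\big)\ \prod_{j\le l}\big([\eta_j]^*\cup[\neg\eta_j]^*\big)\ c'.$$
This union has an automaton of polynomial size.

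Merging a non-special pair $a<b$ violates (S), because $p(ab)>0=p(ba)$. So a factorization with at most $|A|-m-1$ categories must merge $c$ with $c'$, merge each $S_i$ with exactly one of $T_i,F_i$, and merge nothing else. These partitions correspond to the assignments of $\xi$.

Each of them factorises $p$ at length 2. Indeed, its categories are intervals of the order, so for $ab\in L_0$ both $ba$ and its pattern have probability zero.

At greater lengths Lemma 7 applies. The pattern of $L$ is not a pattern of $L'$, as it starts with a different category, and $c'$ is absent from $L$. So factorization fails exactly when some pattern of $L'$ is an anagram of the pattern of $L$. A sentence with such a pattern must choose $T_i$ or $F_i$ according to $\xi$, choose values for $\eta$, and produce each clause exactly once from a true literal. It exists exactly when $\psi(\xi,\cdot)$ is satisfiable. This proves both hardness statements.

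*Fixed number of categories.* Here $n$ is polynomial. Check (S), and draw $x$ uniformly from $\{1,\dots,2n\}^A$. For each of the at most $(n+1)^k$ category bags of size at most $n$, select a basis among the vectors $(\alpha,\alpha)K(t)$, where $t$ has that bag. It is obtained by appending one category to the basis strings of the bags with one element fewer.

Reject if, for some bag, the pairs $(P_t(x),q(t))$ span a plane. This never happens when (T) holds. When (T) fails, it happens with probability at least $1/2$, by the Schwartz–Zippel lemma. □
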